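# Optimal Online Bayesian Learning and Unlearning of Adaptively Selected Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of keeping posterior particles up to date while tasks are learned and unlearned one at a time. We consider about $n$ tasks with smooth log-likelihoods and a strongly log-concave posterior, and we count queries to single-task likelihoods. If the requests are fixed in advance, an exact posterior sample can be returned after every request with $O(\log n)$ queries per request. If the requests may depend on earlier particles, as in active task selection, the optimal cost is $\Theta(n^{1/3})$. It is $\Theta(n^{1/(2p+1)})$ when the $p$-th derivatives are Lipschitz. With total variation error $\varepsilon$, it is $\min\{\varepsilon^{-1/p},n^{1/(2p+1)}\}$, up to constant factors and an additive logarithm. The lower bounds hold for every algorithm. For methods that never revisit a retained task, such as online Stein variational gradient descent, the lower bound is raised to the power of the dimension. The cost of our algorithms is polynomial in the dimension.

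## 1 Introduction

A Bayesian meta-learner that selects its own tasks must revise its belief after every selection. Chen, Zhang, and Low (2022) do so with a *forward-backward method*: one set of particles learns from each selected task, and another unlearns from it. Both updates run a few iterations of *Stein variational gradient descent* (SVGD) on that task alone, so their cost does not grow with the number of tasks. This raises a basic question. Can any algorithm produce correct posterior particles at a constant cost per update, and if not, what is the least possible cost?

Task selection has two features that make this question difficult. Firstly, the selected tasks are not a random sample. They can move the posterior by a constant distance, although its width is only $n^{-1/2}$. The polylogarithmic-cost online sampler of Lee *et al.* (2019) assumes that such drift does not occur. Secondly, each task is selected by inspecting the particles. Any randomness that the algorithm reuses therefore becomes correlated with the requests (Gupta *et al.*, 2021).

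We show that drift alone costs at most a logarithm, whereas drift together with adaptivity costs a power of $n$. There are three contributions: (a) We determine the optimal query cost of online Bayesian learning and unlearning under adaptive requests, as a function of the number of tasks, the number of particles, the accuracy, and the smoothness (Sec. 3.1); (b) We prove an unconditional exponential separation from non-adaptive requests, and a curse of dimensionality for methods that do not revisit retained tasks (Sec. 3.2); (c) We attain the upper bounds with a *Gaussian factory*, which turns subsampled gradients into exactly Gaussian observations of the full gradient (Sec. 4).

## 2 Background and Notations

Each task $t$ has a negative log-likelihood $f_t:\mathbb R^d\to\mathbb R$ in the meta-parameters $\theta$. A set $A$ of tasks defines

$$F_A\triangleq\sum_{t\in A}f_t,\qquad \pi_A(\theta)\propto e^{-F_A(\theta)}.$$

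A prior can be included as one more task.

**Definition 1 (Regular tasks).** *Fix an integer $p\ge1$ and a number $\kappa\ge3$. A task is regular if $f_t\in C^{p+1}$ and, in operator norm,*

$$|\nabla f_t(0)|\le1,\qquad \|\nabla^2f_t\|\le\kappa,\qquad \|\nabla^{p+1}f_t\|\le\kappa .$$

*A set $A$ of regular tasks is admissible if $n/2\le|A|\le2n$ and $\nabla^2F_A\succeq|A|\,I$.*

The case $p=1$ means Lipschitz gradients, and $p=2$ adds Lipschitz Hessians. Individual tasks need not be convex. A *query* $(t,\theta)$ returns $f_t(\theta)$ and its derivatives up to order $p$.

**Notations.** We write $|\cdot|$ for the Euclidean norm and TV for total variation distance. For fixed $p$, the symbol $\lesssim$ hides a factor polynomial in $d$ and $\kappa$, and $C$ denotes such a factor.

We use three standard facts about a density $\nu\propto e^{-D}$ with $\nabla^2D\succeq\alpha I$ and mode $x^\star$ (Brascamp and Lieb, 1976; Bakry and Ledoux, 1996).

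- **(F1)** Its covariance is at most $I/\alpha$.
- **(F2)** $\mathbb E|x-x^\star|^2\le d/\alpha$, and $P(|x-x^\star|>\sqrt{d/\alpha}+u)\le e^{-\alpha u^2/2}$ for $u\ge0$.
- **(F3)** After restricting $\nu$ to a convex body, every set $S$ has boundary measure at least an absolute constant times $\sqrt\alpha\min\{\nu(S),1-\nu(S)\}$.

## 3 Online Learning and Unlearning of Selected Tasks

**Problem Definition.** The algorithm may preprocess an initial set $A_0$ of $n$ tasks. Request $i$ then either *learns* a new task or *unlearns* a current one, producing a set $A_i$. All these sets are admissible. The algorithm may query the current tasks and the task named in the request. It then outputs $M$ particles $\Theta_i$, where $1\le M\le n^{1/(3p)}$.

An *oblivious* requester fixes all requests in advance. An *adaptive* requester may base each request on the earlier particles.

**Definition 2 (Accuracy).** *For $\varepsilon\in[0,1]$, an algorithm is $\varepsilon$-accurate against a class of requesters if, for all tasks, all requesters in the class, and all $i$,*

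$$\mathbb E\ \mathrm{TV}\big(\mathrm{Law}(\Theta_i\mid\text{requests }1,\dots,i),\ \pi_{A_i}^{\otimes M}\big)\le\varepsilon .$$

*It is exact if $\varepsilon=0$.*

This is the total variation form of the adaptive unlearning guarantee of Gupta *et al.* (2021), with posterior sampling as the retraining procedure.

### 3.1 Optimal Cost under Adaptive Requests

The cost is governed by

$$R\triangleq\min\Big\{\big(\sqrt M/\varepsilon\big)^{1/p},\ (nM)^{1/(2p+1)}\Big\}.\tag{1}$$

**Theorem 1 (Upper bound).** *There is an algorithm that is $\varepsilon$-accurate against adaptive requesters and whose expected number of queries, over preprocessing and $N$ requests, is*

$$\lesssim n\log n+N(R+M\log n).$$

*If $\varepsilon=0$, its particles are independent exact posterior samples even conditionally on all earlier particles.*

**Theorem 2 (Lower bound).** *For all $d,p\ge1$ there are $c,\varepsilon_0,n_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $n\ge n_0$. For every algorithm that is $\varepsilon$-accurate against adaptive requesters, there are $n$ regular tasks with $I\preceq\nabla^2f_t\preceq3I$, and a requester making at most $n/8$ unlearning requests, such that*

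$$Q+\frac{Q_0}{(cR)^{d-1}}\ \ge\ c\,nR .\tag{2}$$

*Here $Q_0$ and $Q$ are the expected numbers of queries during and after preprocessing. Only queries to tasks that are never unlearned are counted.*

The proofs are in Appendices B and C. The requester in Theorem 2 is deterministic, makes no queries, and reads one bit from each output. By (2), exact unlearning needs $\Omega(n^{1/(2p+1)})$ queries per request even after $n^b$ preprocessing queries, provided that $d\ge(2p+1)b$.

The exponent has a statistical explanation. As the posterior drifts, its particles form a nonparametric regression data set about $\nabla F_A$. These data resolve about $R$ independent features, and the algorithm needs $\Omega(n)$ queries to get each feature right.

### 3.2 Comparison with Data-Free Methods and Oblivious Requests

Call an algorithm *data-free* if, after preprocessing, it only queries the task named in the current request. Its memory is unrestricted.

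**Corollary 1.** *Under the conditions of Theorem 2, allow unlimited preprocessing and both kinds of requests.*

*(a) For every $N\ge3n$, some requester forces $\Omega(NR)$ expected queries in $N$ requests.*

*(b) A data-free algorithm can be forced to make $\Omega(R^d)$ expected queries per request.*

*The constants depend only on $d$ and $p$.*

For fixed $d$, $p$, and $\kappa$, Theorem 1 and Corollary 1(a) show that the optimal amortized cost of exact updates is $\Theta\big((nM)^{1/(2p+1)}\big)$. The next theorem shows that adaptivity is responsible for this cost.

**Theorem 3 (Oblivious requests).** *There is an algorithm that is exact against oblivious requesters and makes $\lesssim M(n+N)\log n$ expected queries over preprocessing and $N$ requests.*

Its proof is in Appendix B. Table 1 collects the results.

**Table 1:** Amortized queries per request for $M=1$ and fixed $d,p,\kappa$.

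| Requester | May query retained tasks | Error | Cost |
|---|---|---|---|
| Oblivious | Yes | $0$ | $O(\log n)$ |
| Adaptive | Yes | $0$ | $\Theta(n^{1/(2p+1)})$ |
| Adaptive | Yes | $\varepsilon\le\varepsilon_0$ | $\Omega(R)$ and $O(R+\log n)$ |
| Adaptive | No | $\varepsilon\le\varepsilon_0$ | $\Omega(R^d)$ |

## 4 Efficient Exact Belief Updates

Fix a *center* $z$ and substitute $\theta=z+x/\sqrt{|A|}$. The posterior of $x$ is proportional to

$$e^{-\langle g,x\rangle-D(x)},\qquad g\triangleq\frac{\nabla F_A(z)}{\sqrt{|A|}},\qquad D\triangleq\frac1{|A|}\sum_{t\in A}D_t,\tag{3}$$

where $D_t(x)\triangleq|A|\,[f_t(\theta)-f_t(z)-\langle\nabla f_t(z),\theta-z\rangle]$. Each $D_t$ and its gradient vanish at $0$. Moreover, $\|\nabla^2D_t\|\le\kappa$ and $\nabla^2D\succeq I$.

The function $D$ can therefore be subsampled cheaply. The difficulty lies in the unknown vector $g$. The propositions of this section are proved in Appendix A.

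### 4.1 Gaussian Factory

**Proposition 1.** *Let $\sigma,s>0$. Given i.i.d. copies of a random vector $V\in\mathbb R^d$ with unknown law and $|V|\le\sigma$, one can generate a vector with law exactly $\mathcal N(\mathbb EV,s^2I)$. The expected number of copies used is $O(d(1+\sigma^2/s^2))$.*

### 4.2 Exact Sampling around a Center

**Proposition 2.** *For every center and every $\lambda\in[0,1/2]$, one can sample exactly from $\nu_\lambda\propto e^{-D(x)+\lambda|x|^2/2}$ with $\lesssim\log n$ expected queries.*

It remains to restore the factor $e^{-\langle g,x\rangle}$. Put

$$\tau\triangleq\frac1{2\sqrt d},\qquad s_0\triangleq\frac1{8d},\qquad \lambda\triangleq\tau^2+s_0^2\le\frac1{2d}.$$

A *trial* takes an observation $\hat g\sim\mathcal N(g,s_0^2I)$ and draws an independent $x\sim\nu_\lambda$. It sets $y=\hat g+s_0^2x$ and accepts $x$ with probability

$$\mathbf 1\{|y|\le\tau\}\exp\big(-\langle y,x\rangle-\tfrac12-\tfrac12\tau^2|x|^2\big).\tag{4}$$

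**Proposition 3.** *For every $g$, an accepted $x$ has exactly the law (3). If $|g|\le\tau/2$, the trial accepts with probability at least $1/6$.*

A poor center can thus slow the algorithm down, but cannot bias its output.

### 4.3 Tracking the Mode

Let $\eta\in[n^{-1/2},1]$ be a target precision, and assume $n\ge2^{10}\kappa^4$. Set

$$w\triangleq\lceil\eta\sqrt n\rceil,\qquad \Delta\triangleq4\kappa w/n,\qquad v\triangleq8\kappa\Delta,\qquad r\triangleq2^Jv,$$

where $J\ge0$ is the least integer for which $r\ge\eta^{1/p}$. Since $v\le2\eta$, we have $r\le2\eta^{1/p}$.

Group the requests into *ticks* of $w$ requests, and the ticks into *epochs* of $2^J$ ticks. The center is fixed during a tick and moves by at most $v$ between ticks. Denote the centers of an epoch by $z_0,\dots,z_{2^J-1}$.

**Taylor polynomials.** Let $T_t$ be the Taylor polynomial of $\nabla f_t$ at $z_0$ of degree $p-1$, and put $\rho_t\triangleq\nabla f_t-T_t$. Then $\rho_t(z_0)=0$, and $\rho_t$ is $\kappa r^{p-1}$-Lipschitz within distance $r$ of $z_0$. At the start of the epoch, compute $T_A\triangleq\sum_{t\in A}T_t$ exactly.

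**Sketches.** For $k\ge1$, let $2^{j(k)}$ be the largest power of two dividing $k$, and put $k^-\triangleq k-2^{j(k)}$. The *chain* of $k$ consists of the positive terms of $k,k^-,k^{--},\dots$. By telescoping,

$$\nabla F_A(z_k)=T_A(z_k)+\sum_{i\in\mathrm{chain}(k)}\delta_i(A),\qquad \delta_i(A)\triangleq\sum_{t\in A}\big[\rho_t(z_i)-\rho_t(z_{i^-})\big].\tag{5}$$

A *sketch of scale $s$* estimates (5) as follows. At the start of tick $k\ge1$, it uses Proposition 1 to draw

$$\hat\delta_k\sim\mathcal N\big(\delta_k(A),\ \tfrac14s^2\,2^{(j(k)-J)/2}I\big).$$

At each request, the named task's exact contribution is added to or subtracted from $T_A$ and every $\hat\delta_i$ in the current chain. This takes at most $J+1$ queries, which all sketches share.

Index $i$ belongs to the chains of exactly the ticks $i,\dots,i+2^{j(i)}-1$. Hence $\hat\delta_i$ misses no request while it is in use, and its error never changes. The variances along a chain sum to at most $s^2$. After adding independent Gaussian noise, the sketch therefore estimates $\nabla F_A(z_k)$ with error exactly $\mathcal N(0,s^2I)$.

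**Moving the center.** The first center is found by full-batch gradient descent, to within $v$ of the mode. At the end of each tick, take the estimate $G$ from a sketch of scale $w$ and update

$$z\leftarrow z-\min\{1,v/|u|\}\,u,\qquad u\triangleq G/(\kappa|A|).\tag{6}$$

**Proposition 4.** *The following hold against every requester.*

*(a) After each request, $P(|g|>C\eta a)\le e^{-a}$ for all $a\ge1$.*

*(b) Preprocessing and $N$ requests take $\lesssim n\log n+N(\eta^{-1/p}+\log n)$ expected queries.*

*(c) An epoch lasts $\gtrsim n\eta^{1/p}$ requests. Each additional sketch of scale $s$ costs $\lesssim\sqrt n/\eta+n^2\eta^2/s^2$ expected queries per epoch.*

**Algorithm 1 (One exact particle).**

1. Run up to $\lceil6\ln n\rceil$ trials at the current center, with independent observations $\hat g$. Return the particle from the first trial that accepts.
2. If none accepts, use full-batch gradient descent to find a temporary center with $|g|\le\tau/2$. Now $g$ is known, so its observations need no queries. Run trials at this center until one accepts.

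The adaptive algorithm generates fresh observations in Step 1. The oblivious algorithm reads them from stored sketches.

## 5 Discussion

**Online SVGD.** The online updates of Chen *et al.* (2022, Propositions 1 and 2) are data-free. Their derivation removes the old posterior $\pi$ from the update by setting $\mathbb E_\pi[k(\theta,\cdot)\nabla\log\pi(\theta)]$ to zero, where $k$ is the kernel. By Stein's identity, this expectation instead equals $-\mathbb E_\pi[\nabla_\theta k(\theta,\cdot)]$. Corollary 1(b) shows that no other data-free rule can attain arbitrarily small worst-case error at constant cost.

**Leave-one-out beliefs.** Their selection rule also needs $\pi_{A\setminus t}$ for every candidate $t$. This part can be made exact at little extra cost, provided that the sets are admissible and $n\ge C$. One run of gradient descent finds $z$ with $|\nabla F_A(z)|\le1$. Each $\nabla F_{A\setminus t}(z)$ is then known and has norm $O(\kappa)$. Propositions 2 and 3 give one exact particle for every $t$ with $\lesssim n\log n$ queries in total.

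**Scope.** Our bounds count queries, in expectation and with exact real arithmetic. The polynomial factors in $d$ and $\kappa$ are not optimized. Definition 2 concerns the published particles and does not constrain the internal state. The lower bound is for a worst-case requester, and a particular selection criterion may be cheaper. The upper bounds need strong log-concavity, so they do not cover general neural network likelihoods.

## 6 Related Work

The closest work is that of Lee *et al.* (2019), who generate nearly independent samples under insertions with $\tilde O(\varepsilon^{-6})\,\mathrm{polylog}(n)$ gradient queries per step. They do not assume strong convexity, but require the mode to move by only $O(n^{-1/2})$ while the data set doubles. Our setting allows deletions and constant drift. The proof of Theorem 2 shows that nearly independent samples then cost $\Omega(R)$, even for a fixed request sequence.

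For a fixed target, Chen *et al.* (2026) obtain a cost polylogarithmic in $1/\varepsilon$ and linear in the variance of light-tailed stochastic gradients. Propositions 1–3 achieve the same dependence on the noise with zero error, for bounded noise and with worse dependence on the dimension. Taylor control variates and Poisson subsampling appear in the exactly invariant Markov chains of Cornish *et al.* (2019) and Zhang and De Sa (2019).

Nguyen *et al.* (2020) study variational Bayesian unlearning. Neel *et al.* (2021) give gradient-based unlearning for convex losses, and Kuang and Xia (2026) study the noise needed for continual unlearning. Mavrothalassitis *et al.* (2024) maintain the minimizer of a growing finite sum. Radić *et al.* (2026) lower bound the information that must be memorized when retained data are unavailable. Gupta *et al.* (2021) break particular unlearning algorithms with adaptive requests on duplicated data. Our requester also uses duplicates, but its lower bound applies to every algorithm.

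Several of our tools are borrowed. Proposition 1 belongs to the theory of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). Proposition 2 combines a lattice walk (Applegate and Kannan, 1991), Poisson coins (Beskos *et al.*, 2006), and the rare correction step of Göbel *et al.* (2024). The sketches combine the binary tree mechanism (Dwork *et al.*, 2010) with nested variance reduction (Zhou *et al.*, 2018). The lower bound uses the disjoint bumps of nonparametric minimax theory (Tsybakov, 2009).

## 7 Conclusion

Exact online Bayesian learning and unlearning costs $\Theta(n^{1/(2p+1)})$ queries per request when the requests can depend on the particles, and $O(\log n)$ when they cannot. It remains open to find the optimal dependence on the dimension, to decide whether the logarithm is necessary, and to treat posteriors that are not log-concave.

## A Proofs for Section 4

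### A.1 Proof of Proposition 1

Treat the coordinates separately, using independent copies for each. After rescaling, we may assume $d=1$, $s=1$, and $\sigma\ge1$. Put $\Lambda=256\sigma^2$ and repeat the following until acceptance.

1. Let $\hat\mu$ be the mean of $\lceil64\sigma^2\rceil$ copies. Let $P_Y$ be the law of a fresh $Y=V-\hat\mu\in[-2\sigma,2\sigma]$, and let $g$ be its unknown mean.
2. Draw $x\sim\mathcal N(0,2)$ and put $u(y)=(2\sigma|x|-xy)/\Lambda\in[0,4\sigma|x|/\Lambda]$.
3. Generate a Poisson process $\Xi$ with intensity $\Lambda(1+u(y))P_Y(dy)$, by thinning a $\mathrm{Poisson}(\Lambda+4\sigma|x|)$ number of fresh copies of $Y$.
4. Let $E$ be the event that $\big||\Xi|-\Lambda\big|\le\Lambda/(8\sigma)$ and $\big|\sum_{y\in\Xi}y\big|\le\Lambda/2$. Put
$$W=\mathbf 1_E\,e^{2\sigma|x|}\prod_{y\in\Xi}(1+u(y))^{-1}.$$
With probability $We^{-1-x^2/4}$, accept and output $\hat\mu+x$.

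*The probability is at most one.* On $E$, we have $\sum_{y\in\Xi}u(y)\ge2\sigma|x|-3|x|/4$ and $\frac12\sum_{y\in\Xi}u(y)^2\le x^2/16$. Since $\ln(1+u)\ge u-u^2/2$ for $u\ge0$,

$$\ln W\le3|x|/4+x^2/16\le1+x^2/4 .$$

*The output is exact.* Condition on $\hat\mu$. Let $\gamma$ be the probability of $E$ under the intensity $\Lambda P_Y$. It does not depend on $x$. The likelihood ratio of this Poisson process with respect to the one in Step 3 is

$$e^{2\sigma|x|-gx}\prod_{y\in\Xi}(1+u(y))^{-1}.$$

Hence $\mathbb E[W\mid x]=\gamma e^{gx}$. The density of an accepted $x$ is proportional to $e^{-x^2/2+gx}$, so $\hat\mu+x\sim\mathcal N(\mathbb EV,1)$ for every value of $\hat\mu$.

*Cost.* Given $\hat\mu$, the acceptance probability is $\gamma e^{g^2/2}/(e\sqrt2)$. By Chebyshev's inequality, $|g|\le1/4$ with probability at least $3/4$. In that case, each condition in $E$ fails under $\Lambda P_Y$ with probability at most $64\sigma^2/\Lambda=1/4$, so $\gamma\ge1/2$. There are thus $O(1)$ repetitions in expectation, each using $O(\sigma^2)$ expected copies. ∎

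### A.2 Proof of Proposition 2

Absorb $-\lambda|x|^2/2$ into each $D_t$. Then $\nabla^2D\succeq I/2$ and $\|\nabla^2D_t\|\le L\triangleq\lceil\kappa\rceil+1$.

We use *Poisson coins*. Suppose that numbers $\phi_t\in[0,2]$ have average $\bar\phi$. Draw a $\mathrm{Poisson}(2)$ number of uniformly random tasks, and let each veto with probability $\phi_t/2$. The probability of no veto is exactly $e^{-\bar\phi}$.

**A grid.** Put $b=16Ld$, $h=1/(2Lbd)$, and $\mathcal G=h\mathbb Z^d\cap[-b,b]^d$. Let $\mathcal B$ be the box formed by the cubes of side $h$ centered on $\mathcal G$. Each $D_t$ is $2Lb\sqrt d$-Lipschitz on $\mathcal B$. It therefore varies by at most $1$ within a cube and between neighboring grid points. Also,

$$h^{-d}\int_{\mathcal B^c}(1+|x|^2)e^{-|x|^2/8}\,dx\ \le\ h^{-d}e^{-b^2/16}(1+8d)(16\pi)^{d/2}\ \le\ 1.\tag{7}$$

On $\mathcal G$, define $U(y)=D(y)-\mathbf 1\{y=0\}\ln2$ and the probability distribution $\mu=e^{-U}/Z$.

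**Exact sampling from $\mu$.** Run the lazy walk that proposes a uniformly random lattice neighbor $y'$ of $y$. If $y'\in\mathcal G$, it moves with probability $\exp(-1-[U(y')-U(y)]/2)$. This is a Poisson coin with success probability at least $e^{-2}$. The walk is reversible with respect to $\mu$.

Apply (F3) on $\mathcal B$ to a union of cubes. Up to absolute constants, the cube at $y$ has weight $h^de^{-U(y)}$ and each of its faces has weight $h^{d-1}e^{-U(y)}$. The walk therefore has conductance $\varphi=\Omega(h/d)$.

By Sinclair and Jerrum (1989), its law $q$ after $T$ steps from the origin satisfies

$$\max_y|q(y)/\mu(y)-1|\le(1-\varphi^2/2)^T/\min_y\mu(y).$$

Both $\ln|\mathcal G|$ and $\ln(1/\min_y\mu(y))$ are $\lesssim1$. So some $T\lesssim\log n$ ensures $q\le(1+\delta)\mu$, where $\delta=1/(n|\mathcal G|)$.

With probability $1/(1+\delta)$, output the endpoint of the walk. Otherwise, query all tasks on the whole grid, compute $q$ and $\mu$, and sample from $((1+\delta)\mu-q)/\delta$. The mixture is exactly $\mu$, and the second branch contributes $O(1)$ expected queries.

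**Leaving the grid.** Draw $y\sim\mu$. If $y\ne0$, perform (i) below. If $y=0$, perform (i) or (ii) with equal probability.

- **(i)** Draw $x$ uniformly in the cube at $y$, and accept it with probability $e^{-1-D(x)+D(y)}$. This is a Poisson coin.
- **(ii)** Continue with probability $h^{-d}\int_{\mathcal B^c}e^{-|x|^2/8}dx$, and otherwise reject. Draw $x\in\mathcal B^c$ with density proportional to $e^{-|x|^2/8}$. Accept it with probability $e^{-1-D(x)+|x|^2/8}$.

Everywhere in $\mathbb R^d$, the density of proposing and accepting $x$ is $e^{-1-D(x)}/(Zh^d)$. The acceptance probability is at least $e^{-2}/2$. Repeating until acceptance therefore gives an exact sample.

It remains to implement the last coin in (ii). One random task yields a coin of bias $\beta=\frac12-D(x)/(L|x|^2)$, because $|D_t(x)|\le L|x|^2/2$. Put $\beta_0=\frac12-\frac1{8L}$. Since $D(x)\ge|x|^2/4$, we have $\beta/\beta_0\le1-\frac1{4L}$.

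Huber (2016) shows that, for $a>1$ and $a\beta\le1-\xi$, a coin of bias $a\beta$ can be generated from $O(a/\xi)$ expected flips of a $\beta$-coin. A $(\beta/\beta_0)$-coin thus costs $O(L)$ queries. Flip it a $\mathrm{Poisson}(\beta_0L|x|^2)$ number of times. All flips succeed with probability $e^{-D(x)+|x|^2/8}$, and the remaining factor $e^{-1}$ needs no query. By (7), case (ii) contributes $O(L^2)$ expected queries. ∎

### A.3 Proof of Proposition 3

Expression (4) is at most one because $\tau|x|\le\frac12+\frac12\tau^2|x|^2$.

Given $x$, we have $y\sim\mathcal N(g+s_0^2x,s_0^2I)$. The likelihood ratio of $\mathcal N(g,s_0^2I)$ with respect to this law is $\exp(-\langle y-g,x\rangle+s_0^2|x|^2/2)$. The conditional acceptance probability is therefore

$$\gamma\exp\big(-\tfrac12-\langle g,x\rangle-\tfrac12\lambda|x|^2\big),\qquad\gamma\triangleq P(|\hat g|\le\tau).$$

Multiplying by $\nu_\lambda(x)$ gives a multiple of (3).

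If $|g|\le\tau/2$, Markov's inequality gives $\gamma\ge1-4ds_0^2/\tau^2=3/4$. By (F2), $\mathbb E|x|^2\le2d$. By Jensen's inequality, the acceptance probability is at least $\frac34\exp(-\frac12-\frac{\sqrt2}4-\frac12)>\frac16$. ∎

### A.4 Proof of Proposition 4

**Accuracy.** The mode $\theta_A^\star$ of an admissible set satisfies $|\theta_A^\star|\le1$, so $|\nabla f_t(\theta_A^\star)|\le2\kappa$. By strong convexity, one request moves the mode by at most $4\kappa/n$. One tick moves it by at most $\Delta$.

Each sketch error has its prescribed Gaussian law conditionally on everything generated before it. These errors are therefore independent, whatever the requester does. Number the ticks consecutively across epochs. The error of $G$ at tick $k$ is then $w\Gamma_k$, where $\Gamma_k\sim\mathcal N(0,I)$. The $\Gamma_k$ may be dependent.

Let $e_k$ be the distance from the center to the mode at the end of tick $k$, before (6) is applied. Put $\zeta=w|\Gamma_k|/|A|$, so that $2\zeta\le\Delta|\Gamma_k|$. Since $I\preceq\nabla^2F_A/|A|\preceq\kappa I$,

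$$|z-u-\theta_A^\star|\le(1-1/\kappa)e_k+\zeta/\kappa,\qquad |u|\le e_k+\zeta .$$

Write $\omega=\min\{1,v/|u|\}$. By convexity, the distance after (6) is at most $e_k-\omega(e_k-\zeta)/\kappa$.

If $e_k\ge\max\{2\zeta,v\}$, then $\omega\ge v/(2e_k)$, and the distance falls by at least $v/(4\kappa)=2\Delta$. Otherwise, the new distance is at most $2\zeta+v$. Allowing for the movement of the mode during the next tick,

$$e_{k+1}\le\max\{e_k-\Delta,\ \Delta|\Gamma_k|+v+\Delta\}.$$

Since $e_0\le v+\Delta$, induction gives

$$e_k\le v+\Delta+\Delta\max_{0\le i<k}(|\Gamma_{k-1-i}|-i)_+ .$$

From $\mathbb Ee^{|\Gamma_k|^2/(4d)}\le\sqrt2$, we get $P(|\Gamma_k|>a\sqrt d)\le4e^{-a}$. By a union bound, the maximum above exceeds $a\sqrt d$ with probability at most $8\sqrt d\,e^{-a}$. Throughout tick $k$, we have $|g|\le\kappa\sqrt{2n}\,(e_k+\Delta)$. Since $\Delta,v\lesssim\eta/\sqrt n$, part (a) follows.

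**Cost.** For a uniformly random $t\in A$, the vector $|A|[\rho_t(z_k)-\rho_t(z_{k^-})]$ has mean $\delta_k(A)$ and takes three queries. Its norm is at most $2n\kappa r^p2^{j(k)-J}$, and $r^p\lesssim\eta$. There are $2^{J-j-1}$ indices with $j(k)=j$. By Proposition 1, a sketch of scale $s$ costs

$$\lesssim\sum_{j<J}2^{J-j}\Big(1+\frac{n^2\eta^2}{s^2}2^{3(j-J)/2}\Big)\lesssim2^J+\frac{n^2\eta^2}{s^2}$$

per epoch. An epoch lasts $2^Jw=nr/(32\kappa^2)$ requests, so $2^J\le\sqrt n/\eta\le n$. This proves (c).

The sketch of scale $w$ and the computation of $T_A$ together cost $\lesssim n$ per epoch. Add $J+1\lesssim\log n$ queries per request, and $\lesssim n\log n$ for the first center. This proves (b). ∎

## B Proofs of Theorems 1 and 3

If $n$ is below a fixed polynomial in $d$ and $\kappa$, use Step 2 of Algorithm 1 for every particle. We may therefore assume that $n$ exceeds any such polynomial needed below.

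**Analysis of Algorithm 1.** Suppose that, given the center and the task set, the observations are independent with law $\mathcal N(g,s_0^2I)$. By Proposition 3, the output has law $\pi_A$ whichever trial produces it.

Suppose also that $\eta\le1/(C\log n)$ for a large enough $C$. By Proposition 4(a), $P(|g|>\tau/2)\le1/n$. Step 1 then uses $O(1)$ trials in expectation. Step 2 is reached with probability at most $2/n$ and costs $\lesssim n\log n$. Apart from the observations in Step 1, a particle therefore costs $\lesssim\log n$ expected queries.

### B.1 Proof of Theorem 1

**Exact case.** Take $\eta=(nM)^{-p/(2p+1)}$, which lies in $[n^{-1/2},n^{-1/3}]$. We have

$$\nabla F_A(z)=T_A(z)+\sum_{t\in A}\rho_t(z),\qquad|\rho_t(z)|\le\kappa r^p\lesssim\eta .$$

By Proposition 1, a fresh observation $\hat g$ costs $\lesssim1+n\eta^2$ queries. Use fresh randomness for every trial. The particles are then independent and exact, conditionally on the entire past. By Proposition 4(b), apart from the initial $Cn\log n$ queries, the cost per request is

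$$\lesssim\eta^{-1/p}+M(n\eta^2+\log n)\lesssim(nM)^{1/(2p+1)}+M\log n .$$

**Approximate case.** Take $\eta=\varepsilon/(C\sqrt M)$. If this is below $(nM)^{-p/(2p+1)}$, the exact algorithm already meets the bound. Otherwise, output $M$ independent samples from $\nu_0$, using Proposition 2.

Let $\pi$ denote the law (3). Every exponential tilt of $\nu_0$ has covariance at most $I$ by (F1). Hence

$$\mathrm{KL}(\nu_0\|\pi)=\ln\mathbb E_{\nu_0}e^{-\langle g,\,x-\mathbb E_{\nu_0}x\rangle}\le|g|^2/2 .$$

By Pinsker's inequality, the error of the $M$ particles given the past is at most $\sqrt M|g|/2$. By Proposition 4(a), its expectation is at most $\varepsilon$ for a large enough $C$. Convexity of TV gives Definition 2. The cost per request is $\lesssim(\sqrt M/\varepsilon)^{1/p}+M\log n$. ∎

### B.2 Proof of Theorem 3

It suffices to treat $M=1$ and run $M$ independent copies. Take $\eta=1/(C\log n)$. Maintain $\lceil6\ln n\rceil$ additional sketches of scale $s_0\sqrt{n/2}$, each with its own randomness. Trial $j$ takes the estimate from sketch $j$, divides it by $\sqrt{|A|}$, and adds Gaussian noise to bring its covariance to $s_0^2I$.

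The requests are fixed, and the centers do not depend on the additional sketches. Conditionally on all centers, the observations at any given request are therefore independent with law $\mathcal N(g,s_0^2I)$. So the particle is exact.

By Proposition 4(c), the additional sketches together cost $\lesssim(\sqrt n/\eta+n\eta^2)\log n\lesssim n$ per epoch. Since $\eta^{-1/p}\lesssim\log n$, the total cost is $\lesssim(n+N)\log n$. ∎

## C Proofs of Theorem 2 and Corollary 1

In this appendix, constants depend only on $d$ and $p$. We first choose a large constant $C_1\ge1$, then a small $\varepsilon_0$ and a large $n_0$. Put

$$B=\Big\lfloor\frac n{8d}\Big\rfloor,\quad m=\Big\lceil\frac{8C_1\sqrt d\,n}R\Big\rceil,\quad r=\frac m{8\sqrt d\,n},\quad K=\Big\lfloor\frac Bm\Big\rfloor,\quad q=\Big\lfloor\frac{nr}{16}\Big\rfloor .$$

We have $R\le n^{4/9}$, and our choices make $R$ larger than any required constant. Hence $C_1/R\le r\le1$, $K\ge1$, $K=\Omega(R)$, and $nr/32\le q\le m$.

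### C.1 The Tasks and the Requester

**Steering tasks.** For each coordinate $j$, include $B$ pairs of *twins* with $f_t=|\theta|^2+\theta_j$, and $2B$ tasks with $f_t=|\theta|^2-\theta_j$. Their linear terms cancel. The remaining tasks form a *hidden* set $H$ with $|H|\ge n/2$. Each hidden task will be $|\theta|^2$ plus a perturbation.

Suppose that $k_j\le B$ twins of coordinate $j$ have been unlearned, for each $j$. Without the perturbations, the mode is

$$\mu(\mathbf k)=\frac{\mathbf k}{2(n-|\mathbf k|_1)} .$$

One request moves $\mu$ by at most $2/n$. The inverse map is $\mathbf k=2n\mu/(1+2|\mu|_1)$, which is $4n$-Lipschitz in $\ell_1$. The points

$$\mu_\ell\triangleq\mu(m\ell),\qquad\ell\in\{0,\dots,K-1\}^d,$$

are therefore at least $m/(4n\sqrt d)=2r$ apart. Call the open ball of radius $r$ around $\mu_\ell$ *cell* $\ell$. The cells are disjoint.

**Hidden tasks.** Fix a smooth $\psi$ supported in the open unit ball, with $\psi(y)=y_1$ for $|y|\le1/2$. Choose $\alpha\in(0,1/8]$ so that the derivatives of $\alpha\psi$ of orders $1$, $2$, and $p+1$ have norm at most one. For signs $\sigma_{t\ell}\in\{\pm1\}$, define

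$$f_t(\theta)=|\theta|^2+\alpha r^{p+1}\sum_\ell\sigma_{t\ell}\,\psi\Big(\frac{\theta-\mu_\ell}r\Big),\qquad t\in H .$$

All tasks are regular and satisfy $I\preceq\nabla^2f_t\preceq3I$. A query reveals at most one sign, even if it returns derivatives of all orders. Put $S_\ell=\sum_{t\in H}\sigma_{t\ell}$.

**The requester.** A *line* is a choice of $(\ell_2,\dots,\ell_d)$. Given a line, the requester first unlearns $m\ell_j$ twins of each coordinate $j\ge2$. It then unlearns $mK$ twins of coordinate $1$. This takes at most $n/8$ requests and visits all $K$ cells of the line.

Every request uses the next untouched pair of twins. After request $i$, let $X_i=1$ if the mean of the particles' first coordinates is at most the first coordinate of the current $\mu(\mathbf k)$, and let $X_i=0$ otherwise. Request $i+1$ names the first or the second twin of its pair according to $X_i$. Request $1$ names the first twin.

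The first $i$ requests thus carry exactly the information $X_1,\dots,X_{i-1}$. The posterior $\pi_{A_i}$ does not depend on these bits.

### C.2 The Particles Reveal the Sign of $S_\ell$

Fix all signs and a cell $\ell$ on the line. Consider the $q$ requests that follow the moment at which $\mathbf k=m\ell$. During these requests, $|\mu(\mathbf k)-\mu_\ell|\le r/8$.

Within distance $r/2$ of $\mu_\ell$, the function $F_A$ equals $|A||\theta-\mu'|^2$ plus a constant, where

$$\mu'=\mu(\mathbf k)-\frac{\alpha r^pS_\ell}{2|A|}\,\mathbf e_1$$

and $\mathbf e_1$ is the first unit vector. Since $|S_\ell|\le|A|$, we have $|\mu'-\mu_\ell|\le r/4$. So $\mu'$ is the mode of $\pi_A$.

The densities of $\pi_A$ and $\mathcal N(\mu',I/(2|A|))$ are proportional within distance $r/4$ of $\mu'$. By (F2), each has mass $e^{-\Omega(nr^2)}$ outside this ball, and $nr^2\ge n^{1/9}$. Their $M$-fold products are therefore within $1/n$ in TV.

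Let $\beta_i$ be the probability that $X_i=1$ under $\pi_{A_i}^{\otimes M}$, and let $\Phi$ be the standard normal distribution function. Then

$$\Big|\beta_i-\Phi\Big(\alpha r^pS_\ell\sqrt{M/(2|A_i|)}\Big)\Big|\le\frac1n .\tag{8}$$

If $|S_\ell|\ge\sqrt n/10$, the value of $\Phi$ in (8) differs from $1/2$, in the direction of $S_\ell$, by at least

$$\gamma\triangleq\tfrac13\min\{1,\ \alpha\sqrt M\,r^p/15\}.$$

By Definition 2,

$$\mathbb E\big|P(X_i=1\mid X_1,\dots,X_{i-1})-\beta_i\big|\le\varepsilon .\tag{9}$$

This is the only use of accuracy. It also holds for a fixed request sequence if the particles must be $\varepsilon$-accurate conditionally on the earlier particles.

The variables $X_i-P(X_i=1\mid X_1,\dots,X_{i-1})$ are martingale differences bounded by one. Let $\bar X$ and $\bar\beta$ denote averages over the $q$ requests. Then (9) gives $\mathbb E|\bar X-\bar\beta|\le\varepsilon+q^{-1/2}$. By (8) and Markov's inequality, whenever $|S_\ell|\ge\sqrt n/10$,

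$$P\big(\operatorname{sign}(\bar X-\tfrac12)\ne\operatorname{sign}S_\ell\big)\le\frac{\varepsilon+2q^{-1/2}}\gamma .\tag{10}$$

By (1) and $r\ge C_1/R$,

$$\sqrt M\,r^p\ge C_1^p\,\varepsilon,\qquad qMr^{2p}\ge C_1^{2p+1}/32,\qquad q\ge n^{5/9}/32 .$$

So (10) is at most $0.01$ once $C_1$ and $n_0$ are large and $\varepsilon_0$ is small.

### C.3 Each Sign Costs $\Omega(n)$ Queries

Now draw all signs independently and uniformly. Since $|H|\ge n/2$, the central limit theorem gives $P(|S_\ell|\ge\sqrt n/10)\ge0.88$ for large $n$. The interaction therefore guesses $\operatorname{sign}S_\ell$ with probability at least $0.87$.

Condition on the algorithm's randomness and on the signs of all other cells. The requester makes no queries. The whole interaction, including preprocessing, is therefore a decision tree on the bits $(\sigma_{t\ell})_{t\in H}$.

Consider a tree that reads at most $|H|/100$ bits, and pad it to read exactly $\lfloor|H|/100\rfloor$. The bits it reads and the bits it leaves unread are independent and uniform. Its best guess is thus the sign of the sum it has read. By the central limit theorem, this guess is correct with probability

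$$\tfrac12+\tfrac1\pi\arcsin\tfrac1{10}+o(1)<0.54 .$$

Let $Q_\ell$ count all queries to hidden tasks in cell $\ell$. Truncating the interaction's tree shows that $P(Q_\ell>|H|/100)\ge0.87-0.54$. Hence

$$\mathbb EQ_\ell\ge n/1000\qquad\text{for every cell }\ell\text{ on the line.}\tag{11}$$

Sum (11) over the $K$ cells of the line, and average over the $K^{d-1}$ lines. Preprocessing does not depend on the line, and each cell lies on exactly one line. Therefore, on average over signs and lines,

$$Q+Q_0/K^{d-1}\ge nK/1000,\tag{12}$$

where only queries to hidden tasks are counted. Some choice of signs and line satisfies (12). Since $K=\Omega(R)$, Theorem 2 follows. ∎

### C.4 Proof of Corollary 1

Start with $n$ tasks equal to $|\theta|^2$. Alternately learn a task from Sec. C.1 and unlearn an old task, until all old tasks are replaced. Then run the requester of Sec. C.1. This *block* has at most $3n$ requests, and every set in it is admissible. The initial preprocessing reveals no signs.

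For (a), inequality (11) shows that the block costs at least $nK/1000$ expected queries. Repeat the block with fresh tasks and independent signs. The argument for (11) applies to every block, with all earlier requests included in the conditioning in (9). Hence $N$ requests cost at least $\lfloor N/(3n)\rfloor\,nK/1000=\Omega(NR)$.

For (b), regard the replacement phase of the first block as the preprocessing in (12). No later request in the block names a hidden task, so a data-free algorithm has $Q=0$. Therefore $Q_0\ge nK^d/1000$, which is $\Omega(R^d)$ per request. ∎
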